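\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lap}{\triangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Escape Speed of the Gradient Method for Non-Convex Problems\\ with Random Additive Noise in Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant additive error in the gradient can carry the gradient method arbitrarily far from its starting point, which is a reason to stop the method early. Random errors look much less harmful in experiments, and for convex functions they cause only a diffusion. We ask how fast they can carry the method away when convexity is replaced by the Polyak-\L{}ojasiewicz condition. Let $h$ be the step-size, $L$ the Lipschitz constant of the gradient and $\Delta$ the noise level. For independent errors distributed uniformly on a sphere, we show that the distance can grow linearly with the number of iterations, even for functions arbitrarily close to a convex quadratic. In every fixed dimension $n\ge2$, the worst-case distance gained per iteration has the exact order $h\Delta(hL)^{3/2}$ for small $hL$. The upper estimate is non-asymptotic, requires no smoothness beyond a Lipschitz gradient, and improves the standard one by the factor $hL$. The exponent depends on the law of the noise. For every centered law with a non-scalar covariance matrix, the exact order is $h\Delta(hL)^{1/2}$. For random signs, whose first three moments agree with those of the sphere, it is $h\Delta\cdot hL$ up to a logarithm.

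\medskip\noindent\textbf{Keywords:} Non-convex Optimization $\cdot$ Polyak-\L{}ojasiewicz Condition $\cdot$ Inexact Gradient $\cdot$ Early Stopping $\cdot$ Ratchet Effect

\smallskip\noindent\textbf{Mathematics Subject Classification:} 90C26 $\cdot$ 65K05 $\cdot$ 60J05
\end{abstract}

\section{Introduction}

Gradient methods are often applied to problems with an unbounded set of solutions, such as underdetermined systems of equations. In such problems one cares about the value of the objective function and also about how far the method moves from its starting point. The usual assumptions on $f:\R^n\to\R$ are $L$-smoothness,
\[
|\nabla f(x)-\nabla f(y)|\le L|x-y|\quad\forall x,y\in\R^n,
\]
and the Polyak-\L{}ojasiewicz condition (PL-condition) \cite{Polyak,Karimi} with a constant $\mu\in(0,L]$,
\begin{equation}\label{PL}
|\nabla f(x)|^2\ge2\mu(f(x)-f^*)\quad\forall x\in\R^n.
\end{equation}
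Here $|\cdot|$ is the Euclidean norm and $f^*=\inf f$.

Suppose that at the point $x_k$ we are given $\nabla f(x_k)-\Delta\xi_k$ in place of the gradient, where $\Delta>0$ and $|\xi_k|\le1$. The gradient method with a step-size $h\in(0,1/L]$ takes the form
\begin{equation}\label{GD}
x_{k+1}=x_k-h\nabla f(x_k)+h\Delta\xi_k.
\end{equation}
Stonyakin, Kuruzov and Polyak obtained the following result on its trajectory.

\begin{theorem}[{\cite[Section 2.1]{SKP}}]
Let $f$ be $L$-smooth and satisfy \eqref{PL}, and let $h=1/L$. Then for any errors and all $N$
\begin{equation}\label{SKPbound}
|x_N-x_0|\le2N\Delta\sqrt{\frac1{L^2}+\frac1{\mu L}}+\frac{4\sqrt{L(f(x_0)-f^*)}}{\mu}.
\end{equation}
Moreover, $f(x_N)-f^*\le7\Delta^2/\mu$ whenever the inexact gradient at $x_N$ has norm at most $\sqrt6\,\Delta$.
\end{theorem}

The stopping rule of \cite{SKP} is designed to cut off the first term of \eqref{SKPbound}, which grows linearly in $N$.

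\subsection{The formulation of the problem}

The experiments in \cite{SKP} include a constant error and a random one, drawn uniformly from a sphere. The two behave very differently. In a long run on logistic regression, the random error increased the distance $|x_N-x_0|$ by a quarter relative to the exact method, while the constant error increased it more than a hundredfold. This raises a question: \emph{does the linear term in \eqref{SKPbound} survive when the noise is random, and if so, how large is it?}

Let $n\ge2$, and let $\xi_0,\xi_1,\dots$ be independent copies of a random vector $\xi$ with $|\xi|\le1$. We define the worst-case \emph{escape speed} of method \eqref{GD} by
\[
V=\sup_{f,\,x_0}\ \limsup_{N\to\infty}\frac{\E|x_N-x_0|}{N},
\]
where $f$ ranges over all $L$-smooth functions satisfying \eqref{PL}.

For a constant unit vector $\xi$ we have $V\ge h\Delta$: take a quadratic form with $\xi$ in its kernel. On the other hand, if $\E\xi=0$ and $f$ is convex with a minimizer $x_*$, the exact gradient step is non-expansive. Hence $\E|x_N-x_*|^2\le|x_0-x_*|^2+Nh^2\Delta^2$, and convex functions contribute nothing to $V$. For noise on the sphere one might expect the same without convexity. Indeed, \eqref{GD} is then close to the Langevin diffusion, which is reversible, and reversible processes obey Gaussian bounds on their displacement \cite{Carne,Varopoulos,Davies}.

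The purpose of this paper is to find the order of $V$. We first describe the closest earlier work. Adaptive versions of the stopping rule are given in \cite{KSA}, the accuracy attainable with biased and random errors is studied in \cite{AS}, and the length of the exact trajectory in \cite{GBR}. Convergence of the iterates for decreasing step-sizes is treated in \cite{DK}. For a constant step-size and centered noise, the best distance estimate known to us comes from the descent inequality, as in the ``improve or localize'' argument of \cite{Jin}. It gives $V\le h\Delta(hL)^{1/2}$ and does not distinguish between noise laws.

The slow motion of noisy methods along a manifold of minimizers is described in \cite{LWA,SSP}. These are limit theorems for a fixed function with several derivatives, whereas $V$ concerns a whole class of functions and an unbounded number of iterations. The fact that unbiased noise can produce directed motion is known in physics as the ratchet effect; see \cite{Reimann}, and \cite{LBH} for non-Gaussian white noise. Stationary currents caused by anisotropic gradient noise are discussed in \cite{CS}. Our examples rest on this idea, adapted to functions all of whose critical points are global minimizers.

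Our results are summarized in the following theorem.

\begin{theorem}\label{main}
Let $n\ge2$ and $L>\mu>0$. In each case below there are $c,\eta_1>0$, depending only on the law of $\xi$ and on $L/\mu$, and $C$, depending only on $n$, such that for all $\Delta>0$ and $0<hL\le\eta_1$ the following estimates hold.
\begin{enumerate}
\item If $\xi$ is uniformly distributed on the unit sphere, then
\[
c\,h\Delta(hL)^{3/2}\le V\le C\,h\Delta(hL)^{3/2}.
\]
\item If $\E\xi=0$ and the covariance matrix of $\xi$ is not a multiple of the identity, then
\[
c\,h\Delta(hL)^{1/2}\le V\le h\Delta(hL)^{1/2}.
\]
\item If $\xi$ is uniformly distributed on $\{\pm1/\sqrt n\}^n$, then
\[
c\,h\Delta(hL)\le V\le C\,h\Delta(hL)\ln\frac2{hL}.
\]
\end{enumerate}
\end{theorem}

The principal statement is the first one. It says that the linear term does survive, and that its coefficient is smaller than in the known estimate by a factor of exact order $hL$. The third statement shows that this gain is not a consequence of symmetry and isotropic covariance alone.

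Section~\ref{upper} contains the upper estimates. In particular, Theorem~\ref{sphere} gives an analog of \eqref{SKPbound} for every finite $N$. Section~\ref{lower} constructs the test functions that give the lower estimates. The longer proofs are placed in the appendices.

\section{The Approach and the Upper Estimates}\label{upper}

\subsection{The case of arbitrary centered noise}

We begin with the standard estimate, which will also be needed later. Put $\eta=hL$ and $e_k=\E f(x_k)-f^*$. Let $\E\xi=0$, and let $f$ be $L$-smooth and bounded below. The descent inequality gives
\[
e_{k+1}\le e_k-\frac h2\,\E|\nabla f(x_k)|^2+\frac{\eta h\Delta^2}2,
\]
whence
\begin{equation}\label{gradsum}
\sum_{k=0}^{N-1}\E|\nabla f(x_k)|^2\le\frac{2e_0}h+N\eta\Delta^2.
\end{equation}
Summing \eqref{GD} and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{elem}
\E|x_N-x_0|\le\sqrt{2Nhe_0}+h\Delta\sqrt N+Nh\Delta\sqrt\eta.
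\end{equation}
This is the upper estimate in case 2 of Theorem~\ref{main}. Under PL-condition the same recursion yields
\begin{equation}\label{floor}
e_k\le(1-h\mu)^ke_0+\frac{\eta\Delta^2}{2\mu}.
\end{equation}
Thus a small step-size gives an accuracy better than $\Delta^2/\mu$, which is a reason to continue after the stopping rule of \cite{SKP} is met.

It is convenient to remove the parameters by rescaling. For $\sigma>0$ put
\begin{equation}\label{scale}
\ell=\frac{\sigma h\Delta}{\sqrt{2\eta}},\qquad z_k=\frac{x_k-x_0}\ell,\qquad U(z)=\frac{f(x_0+\ell z)-f^*}{L\ell^2},\qquad\omega_k=\frac{\xi_k}\sigma.
\end{equation}
Then $U$ is non-negative and $1$-smooth, and
\begin{equation}\label{chain}
z_{k+1}=z_k-\eta\nabla U(z_k)+\sqrt{2\eta}\,\omega_k.
\end{equation}
The noise level $\Delta$ does not occur in these variables. The symbol $\lap$ will denote the Laplacian.

\subsection{The case of noise on the sphere}\label{secsphere}

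Let $\xi$ be uniform on the unit sphere and $\sigma=1/\sqrt n$. In this subsection $C$ denotes constants that depend only on $n$. The transition operator of \eqref{chain} is
\[
Pg(z)=(Sg)(Tz),\qquad Tz=z-\eta\nabla U(z),\qquad Sg(z)=\E g(z+r\xi),\qquad r=\sqrt{2n\eta}.
\]
Following the method of Davies \cite{Davies}, we tilt the Gibbs weight $e^{-U}$. For $\theta\in(0,1]$ put
\[
F(z)=U(z)+\theta\sqrt{1+|z|^2},\qquad w=e^{-F},\qquad\|u\|^2=\int_{\R^n}|u|^2w\,dz.
\]
The Langevin diffusion increases this norm by a factor $1+O(\eta\theta^2)$ in time $\eta$. We need the same for $P$, with an additional error of only $O(\eta^3)$. A Taylor expansion cannot give this accuracy, since the derivatives of $U$ of order higher than two are not controlled. The remedy is to add a gradient term to the norm.

\begin{lemma}\label{key}
Let $n\ge2$. There are $c_0,\eta_0\in(0,1/2]$ and $C$, depending only on $n$, with the following property. Let $U\in C^\infty$ be $1$-smooth, $\eta\le\eta_0$, $\theta\in(0,1]$ and $\cN(g)=\|g\|^2+c_0\|\nabla g\|^2$. Then
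\[
\cN(Pg)\le\bigl(1+C\eta(\theta^2+\eta^2)\bigr)\,\cN(g)\quad\forall g\in C_c^\infty(\R^n).
\]
\end{lemma}

The proof is given in Appendix~\ref{appkey}. Let us derive the distance estimate from it. Put $t=N\eta$ with $N\ge1$, and assume first that $\eta\le\eta_0$ and $U\in C^\infty$. We may take $\eta_0$ so small that $r\le1/10$.

The map $T$ is a diffeomorphism of $\R^n$, so $P$ preserves $C_c^\infty$. For $g\in C_c^\infty$ let $u=P^{N-1}g$, and let $B$ be the ball of radius $r$ centered at $T0$. By the divergence theorem,
\[
\E g(z_N)=Su(T0)=\frac1{\operatorname{vol}B}\int_B\Bigl(u(z)+\frac1n\ip{z-T0}{\nabla u(z)}\Bigr)dz.
\]
Since $|\nabla U|^2\le2U$, on $B$ we have $|z|\le\eta\sqrt{2U(0)}+r$ and $\sqrt{U(z)}\le(1+\eta)\sqrt{U(0)}+r$. Hence $F\le2U(0)+C$ on $B$. The Cauchy--Schwarz inequality and Lemma~\ref{key} give
\[
\E g(z_N)\le Cr^{-n/2}e^{U(0)}\cN(u)^{1/2}\le Cr^{-n/2}e^{U(0)+Ct(\theta^2+\eta^2)}\cN(g)^{1/2}.
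\]
Take $0\le g\le1$ with $|\nabla g|\le2$, equal to $0$ for $|z|\le R-1$ and to $1$ for $R\le|z|\le R'$. Then $\cN(g)\le5\int_{|z|\ge R-1}e^{-\theta|z|}dz\le C\theta^{-n}e^{-\theta R/2}$. Letting $R'\to\infty$, we obtain
\begin{equation}\label{tail}
\mathbb P(|z_N|>R)\le C(\theta\sqrt\eta)^{-n/2}\exp\Bigl(U(0)+Ct(\theta^2+\eta^2)-\frac{\theta R}4\Bigr)\quad\forall R\ge0.
\end{equation}
The assumption $U\in C^\infty$ can now be dropped. Indeed, mollifications of $U$ are non-negative and $1$-smooth, their gradients converge uniformly, and so the corresponding points $z_N$ converge for every realization of the noise.

Put $\Lambda=U(0)+\ln(N+2)$. If $t\ge4\Lambda$, choose $\theta=\eta+\sqrt{\Lambda/t}$. Then $\eta\le\theta\le1$ and $\theta\sqrt\eta\ge N^{-1/2}$. Integrating the minimum of $1$ and the bound \eqref{tail} over $R$ gives $\E|z_N|\le C(\Lambda/\theta+t\theta)$, whence
\begin{equation}\label{zbound}
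\E|z_N|\le C\bigl(\sqrt{t\Lambda}+\eta t\bigr).
\end{equation}
If $t<4\Lambda$ or $\eta>\eta_0$, then \eqref{zbound} follows from \eqref{elem}, which in the new variables reads $\E|z_N|\le\sqrt{2tU(0)}+\sqrt{2nt}+\sqrt{2n}\,t$. Returning to the original variables, in all cases we have
\begin{equation}\label{general}
\E|x_N-x_0|\le C\Bigl(\sqrt{Nhe_0}+h\Delta\sqrt{N\ln(N+2)}+Nh\Delta(hL)^{3/2}\Bigr).
\end{equation}

Under PL-condition the first term can be improved. Put $\bar e=\eta\Delta^2/\mu$ and $K=\lceil1/(h\mu)\rceil\le2/(h\mu)$. Let $J$ be the least integer $j\ge0$ with $e_0\exp(-j)\le\bar e$. By \eqref{floor}, $e_{jK}\le2e_0\exp(-j)$ for $j<J$, and $e_{JK}\le2\bar e$. For $j<J$ and $0\le i\le K$, estimate \eqref{elem} started at $x_{jK}$ gives
\[
\E|x_{jK+i}-x_{jK}|\le2\sqrt{e_{jK}/\mu}+4\sqrt{\bar e/\mu}\le7\exp(-j/2)\sqrt{e_0/\mu}.
\]
The sum of these bounds is at most $18\sqrt{e_0/\mu}$. If $N>JK$, we apply \eqref{general} conditionally on $x_{JK}$ to the remaining steps. By Jensen's inequality its first term contributes at most $C\sqrt{2Nh\bar e}=Ch\Delta\sqrt{2NL/\mu}$. We have proved the following result.

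\begin{theorem}\label{sphere}
Let $n\ge2$, let $\xi$ be uniform on the unit sphere, and let $0<h\le1/L$. For every $L$-smooth function that is bounded below, estimate \eqref{general} holds for all $N$. If in addition $f$ satisfies \eqref{PL}, then
\begin{equation}\label{final}
\E|x_N-x_0|\le C\left(\sqrt{\frac{f(x_0)-f^*}\mu}+h\Delta\sqrt{N\Bigl(\frac L\mu+\ln(N+2)\Bigr)}+Nh\Delta(hL)^{3/2}\right).
\end{equation}
The constant $C$ depends only on $n$.
\end{theorem}

\begin{remark}
The three terms of \eqref{final} describe the approach to the solution set, the diffusion along it, and the systematic drift. The last term is smaller than the second for all $N\le(hL)^{-3}$. In \eqref{elem} the corresponding horizon is only $(hL)^{-1}$.
\end{remark}

\begin{remark}
The first $n$ coordinates of a uniform point on the unit sphere of $\R^{n+2}$ are uniform in the unit ball of $\R^n$. Adding two dummy variables, we see that Theorem~\ref{sphere} also holds for noise that is uniform in a ball. So does the lower estimate of Section~\ref{lowsphere}, which uses only two coordinates.
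\end{remark}

\subsection{The case of other noise with a scalar covariance matrix}

The proof of Lemma~\ref{key} uses the fact that a few steps on a sphere can produce any short displacement. This fails for noise on a lattice. For such laws we have a weaker estimate, obtained by coupling with the Langevin diffusion.

\begin{theorem}\label{scalar}
Let $\E\xi=0$ and $\E\xi\xi^\top=\sigma^2I$ with $\sigma>0$. For every $L$-smooth function that is bounded below and every $h\in(0,1/L]$,
\[
\limsup_{N\to\infty}\frac{\E|x_N-x_0|}N\le C\,h\Delta(hL)\ln\frac2{hL},
\]
where $C$ depends only on the law of $\xi$.
\end{theorem}

The proof is given in Appendix~\ref{appscalar}. Together with \eqref{elem} and \eqref{final}, this gives all the upper estimates of Theorem~\ref{main}.

\section{Test Functions Attaining the Estimates}\label{lower}

All our examples are obtained from a parabolic valley by adding a small periodic ripple to one of its slopes.

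\begin{theorem}\label{lowthm}
Let $L>\mu>0$, and let $\beta=3/2$, $1/2$, $1$ in cases 1, 2, 3 of Theorem~\ref{main} respectively. There are $c,\eta_1>0$, depending only on the law of $\xi$ and on $L/\mu$, with the following property. For all $\Delta>0$ and $hL\le\eta_1$ there is an $L$-smooth function $f\in C^\infty$ satisfying \eqref{PL}, whose minimizers form a hyperplane, such that for every $x_0$
\[
\liminf_{N\to\infty}\frac{|x_N-x_0|}N\ge c\,h\Delta(hL)^\beta\quad\text{almost surely}.
\]
\end{theorem}

By Fatou's lemma, this gives the lower estimates of Theorem~\ref{main}.

\begin{remark}
Let $\eta_1\le1$ correspond to case 1 and the ratio $L/\mu=2$. Apply the theorem with the constants $\eta_1L$ and $\eta_1L/2$ in place of $L$ and $\mu$. It follows that, for the step-size $h=1/L$ and any $\mu\le\eta_1L/2$, noise on the sphere gives $V\ge c\Delta/L$ with $c>0$ depending only on $n$. So in the setting of \cite{SKP} early stopping is needed for random noise as well.
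\end{remark}

We start with the part of the proof that is common to the three cases. Let $(s,y)$ be the coordinates along two orthonormal directions in $\R^n$, and consider
\[
U(s,y)=\frac{y^2}2+G(s,y).
\]
Here $G$ is smooth, periodic in $s$, and supported in the strip $1\le y\le2$, with $|G|,|\nabla G|,|\nabla^2G|\le\delta\le1/4$. The function $U$ is $(1+\delta)$-smooth, and it attains its minimum $0$ exactly on $\{y=0\}$. In the strip, $|\nabla U|\ge(1-\delta)y$ and $2U\le(1+2\delta)y^2$. Thus $U$ satisfies PL-condition with the constant $(1-\delta)^2/(1+2\delta)$.

Put $L'=L/(1+\delta)$. In this section $\eta$ stands for $hL'$, and $\ell$ is defined by \eqref{scale}. For $\delta$ small enough in terms of $L/\mu$, the function $f(x)=L'\ell^2U(x/\ell)$ is $L$-smooth and satisfies \eqref{PL}. The points $z_k=x_k/\ell$ obey \eqref{chain}; let $(s_k,y_k)$ be their two distinguished coordinates. In view of \eqref{scale}, it suffices to prove that almost surely
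\begin{equation}\label{goal}
\liminf_{N\to\infty}|s_N|/N\ge c\,\eta^{\beta+1/2}.
\end{equation}
The constants below do not depend on $\eta$, and $\eta$ is assumed to be small.

The sequence $y_k$ is bounded, because $|y_{k+1}|\le(1-\eta)|y_k|+C\sqrt\eta$. Let $\E_k$ denote the expectation conditional on $z_0,\dots,z_k$. For each integer $p\ge1$, the binomial formula and $\E\omega_k=0$ give
\[
\E_ky_{k+1}^{2p}\le(1-\eta)^{2p}y_k^{2p}+C\eta(1+|y_k|^{2p-1})\le(1-\eta)y_k^{2p}+C\eta.
\]
By the strong law for bounded martingale differences, $\limsup N^{-1}\sum_{k<N}y_k^{2p}\le C$ almost surely. The same law then shows that, for any adapted sequence $\Psi_k$ with bounded increments and any $v,v'>0$,
\begin{equation}\label{drift}
\E_k\Psi_{k+1}-\Psi_k\ge v-v'(1+y_k^{2p})\ \ \forall k\quad\Longrightarrow\quad\liminf_{N\to\infty}\frac{\Psi_N}N\ge v-Cv'\ \text{ a.s.}
\end{equation}

Fix a smooth function $A(y)\ge0$, $A\not\equiv0$, supported in $[1,2]$. Let $[\,\cdot\,]$ denote the mean with respect to the uniform distribution of $s\in\R/2\pi\mathbb Z$ and the standard normal distribution of $y$. The operator $\cL_0=\lap-y\partial_y$ satisfies $[u\,\cL_0v]=-[\ip{\nabla u}{\nabla v}]$. For a smooth compactly supported $\gamma(y)$, the equation
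\begin{equation}\label{stein}
\psi''-y\psi'=[\gamma]-\gamma
\end{equation}
has the solution $\psi'(y)=e^{y^2/2}\int_{-\infty}^y([\gamma]-\gamma(u))e^{-u^2/2}du$. For large $|y|$ this equals $\pm[\gamma]\int_0^\infty e^{-|y|u-u^2/2}du$, so all derivatives of $\psi$ of positive order are bounded.

\subsection{A test function for noise on the sphere}\label{lowsphere}

Let $\sigma=1/\sqrt n$. For a large integer $\lambda$ and a small $\varepsilon>0$, to be chosen in this order, put
\[
b=A(y)\cos\lambda(s+y),\qquad a=b_s,\qquad g=\cL_0b,\qquad G=\varepsilon g.
\]
The subscripts $s$ and $y$ denote partial derivatives. In this subsection integrals are taken over the cylinder $(\R/2\pi\mathbb Z)\times\R$, and
\[
w=(2\pi)^{-3/2}e^{-U},\qquad\|u\|^2=\int u^2w,\qquad\cL u=\lap u-\ip{\nabla U}{\nabla u}=w^{-1}\operatorname{div}(w\nabla u).
\]
Let $\mathcal P$ be the class of smooth functions on the cylinder which, together with all their derivatives, grow at most polynomially in $y$. We use the following standard fact, proved in Appendix~\ref{apppoisson}.

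\begin{lemma}\label{poisson}
If $\varphi\in\mathcal P$ and $\int\varphi w=0$, then there is $u\in\mathcal P$ with $\cL u=\varphi$ and $\|u\|\le2\|\varphi\|$.
\end{lemma}

Since $\cL_0a=g_s$, we have $\cL(s+\varepsilon a)=-\varepsilon^2\ip{\nabla g}{\nabla a}$. This function has zero integral against $w$, because the field $w\nabla(s+\varepsilon a)$ is periodic in $s$. By Lemma~\ref{poisson} there is $u\in\mathcal P$ such that
\[
\chi=s+\varepsilon a+u\quad\text{satisfies}\quad\cL\chi=0,\qquad\|u\|\le C_A\varepsilon^2\lambda^5,
\]
where $C_A$ depends only on $A$. The function $\chi$ is a coordinate along the valley in which the Langevin diffusion has no drift. We compute its drift under the discrete method by an expansion in the step-size, in the manner of \cite{TT}.

The odd moments of $\xi$ vanish, and $\E\ip\xi v^4=3|v|^4/(n(n+2))$. Hence, for a fixed function $\varphi(s,y)$ whose first derivatives belong to $\mathcal P$, Taylor's formula gives, with some $p$,
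\begin{equation}\label{expand}
\begin{gathered}
P\varphi=\varphi+\eta\cL\varphi+\eta^2\mathcal R\varphi+O\bigl(\eta^3(1+y^{2p})\bigr),\\
\mathcal R\varphi=\frac12\ip{\nabla^2\varphi\,\nabla U}{\nabla U}-\ip{\nabla U}{\nabla\lap\varphi}+\frac n{2(n+2)}\lap^2\varphi.
\end{gathered}
\end{equation}
Put $J=\int(\lap^2\chi)w$. Integrating by parts and using $\lap\chi=\ip{\nabla U}{\nabla\chi}$, we find
\[
J=\int\ip{\nabla U}{\nabla\lap\chi}w=\int\ip{\nabla^2\chi\,\nabla U}{\nabla U}w+\frac12\int\ip{\nabla|\nabla U|^2}{\nabla\chi}w.
\]
The last integral equals $-\int|\nabla U|^2(\cL\chi)w=0$. Therefore
\begin{equation}\label{meanR}
\int(\mathcal R\chi)w=\Bigl(\frac12-1+\frac n{2(n+2)}\Bigr)J=-\frac J{n+2}.
\end{equation}

Let us show that $J>0$ for suitable $\lambda$ and $\varepsilon$. We have
\[
J=\varepsilon\,[e^{-\varepsilon g}\lap^2a]+\int u\,\lap^2w.
\]
If $\varepsilon$ is so small that the derivatives of $G$ up to order four are bounded by $1$, then $\|w^{-1}\lap^2w\|$ is bounded by an absolute constant. The second term is then $O(\varepsilon^2\lambda^5)$. Since $[\lap^2a]=0$, the first term equals $-\varepsilon^2[g\lap^2a]+O_\lambda(\varepsilon^3)$.

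Write $d=\lap b$, so that $g=d-yb_y$ and $\lap^2a=\lap d_s$. By periodicity, $[d\,\cL_0d_s]=-[\ip{\nabla d}{\nabla d_s}]=0$. Hence $[d\lap d_s]=[y\,d\,d_{sy}]=-[y\,d_sd_y]$, and
\[
-[g\lap^2a]=\bigl[y\,(d_sd_y+b_y\lap d_s)\bigr].
\]
With $\Theta=A(y)\sin\lambda(s+y)$, both $d_s$ and $d_y$ equal $2\lambda^3\Theta+O(\lambda^2)$, while $b_y=-\lambda\Theta+O(1)$ and $\lap d_s=-4\lambda^5\Theta+O(\lambda^4)$. Thus
\[
J=\varepsilon^2\bigl(4\lambda^6[yA^2]+O(\lambda^5)\bigr)+O_\lambda(\varepsilon^3),\qquad[yA^2]>0.
\]
We fix a large $\lambda$, and then $\varepsilon$ so small that $J>0$ and $G$ satisfies the required bounds.

Put $\nu=J/\bigl((n+2)\int w\bigr)>0$. By \eqref{meanR} and Lemma~\ref{poisson} there is $\psi\in\mathcal P$ with $\cL\psi=-\nu-\mathcal R\chi$. For $\Psi=-\chi-\eta\psi$, formula \eqref{expand} gives
\[
P\Psi-\Psi=\nu\eta^2+O\bigl(\eta^3(1+y^{2p})\bigr).
\]
The function $\Psi+s$ is periodic in $s$, hence bounded along the trajectory. By \eqref{drift}, $\liminf(-s_N/N)\ge\nu\eta^2/2$ almost surely. This is \eqref{goal} with $\beta=3/2$.

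\subsection{A test function for anisotropic noise}

Rotate by $\pi/4$ two eigenvectors of the covariance matrix of $\xi$ that have different eigenvalues, and reverse one of them if necessary. In the resulting coordinates $(s,y)$, and for a suitable $\sigma$, the covariance matrix of the two components of $\omega_k$ is
$\left(\begin{smallmatrix}\tau&-\rho\\-\rho&1\end{smallmatrix}\right)$ with $\rho,\tau>0$. Put
\[
\cM=\tau\partial_s^2-2\rho\,\partial_s\partial_y+\partial_y^2-y\partial_y,\qquad b=A(y)\sin\lambda s,\qquad a=b_s,\qquad g=\cM b,\qquad G=\varepsilon g,
\]
with a large integer $\lambda$, and let $q=-\ip{\nabla g}{\nabla a}$. We have
\[
g=(A''-yA'-\tau\lambda^2A)\sin\lambda s-2\rho\lambda A'\cos\lambda s,\qquad\cL_0a=\lambda(A''-yA'-\lambda^2A)\cos\lambda s.
\]
Gaussian integration by parts gives
\[
[q]=[g\,\cL_0a]=-\rho\lambda^2\bigl[A'(A''-yA'-\lambda^2A)\bigr]=\frac{\rho\lambda^2}2\bigl[y\,((A')^2+\lambda^2A^2)\bigr]\ge c\lambda^4.
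\]

Say that a function $\varphi=\varphi_1(y)\cos2\lambda s+\varphi_2(y)\sin2\lambda s$ has order $j$ if $\varphi_1,\varphi_2$ are supported in $[1,2]$ and they and each of their derivatives are $O(\lambda^j)$. In this case $\varphi+\cM\varphi/(4\tau\lambda^2)$ has order $j-1$. Now $q=\gamma(y)+\widetilde q$, where $\widetilde q$ has order $5$. Applying the preceding observation twice, we obtain a smooth periodic $\psi_1$, supported in the strip, with $|\widetilde q+\cM\psi_1|\le C\lambda^3$. Fix $\lambda$ so large that this is at most $[q]/2$.

Let $\psi_2(y)$ solve \eqref{stein} for this $\gamma$, and put $\psi=\psi_1+\psi_2$. Then $q+\cM\psi\ge[q]/2$ everywhere. Since $\cM a=g_s$, the function $\Psi=s+\varepsilon a+\varepsilon^2\psi$ satisfies
\[
\cM\Psi-\ip{\nabla G}{\nabla\Psi}=\varepsilon^2(q+\cM\psi)-\varepsilon^3\ip{\nabla g}{\nabla\psi}\ge\nu:=\varepsilon^2[q]/4
\]
for a sufficiently small $\varepsilon$, which we fix. The derivatives of $\Psi$ of positive order are bounded, so Taylor's formula gives
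\[
\E_k\Psi(z_{k+1})-\Psi(z_k)\ge\nu\eta-C\eta^{3/2}(1+y_k^2).
\]
Since $\Psi-s$ is bounded along the trajectory, \eqref{drift} yields \eqref{goal} with $\beta=1/2$.

\subsection{A test function for random signs}

Let $\sigma=1/\sqrt n$, so that the noise shifts each coordinate of $z_k$ by $\pm\sqrt{2\eta}$. Let $s$ and $y$ be the first two coordinates. We give the ripple the period $\sqrt{2\eta}$ in $s$. The noise then leaves its phase unchanged and cannot average it out.

Let $\alpha(\phi)=-\cos\phi-\cos2\phi$, and let a bar denote the mean over $\phi\in\R/2\pi\mathbb Z$. Then $\overline\alpha=\overline{\alpha\alpha'}=0$ and $\overline{\alpha(\alpha')^2}=-3/4$. With $\cL_y=\partial_y^2-y\partial_y$, put
\[
\Phi(\phi,y)=\phi+\varepsilon A(y)\alpha(\phi),\qquad\gamma(y)=\frac{\overline{\cL_y\Phi/\Phi_\phi}}{\ \overline{1/\Phi_\phi}\ },\qquad H(\phi,y)=\int_0^\phi\frac{\cL_y\Phi-\gamma}{\Phi_\phi}\,d\phi.
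\]
For small $\varepsilon$ the function $H$ is smooth and supported in $1\le y\le2$, and its derivatives up to order two are $O(\varepsilon)$. By the choice of $\gamma$ it is $2\pi$-periodic in $\phi$, and by construction
\begin{equation}\label{phase}
\cL_y\Phi-H_\phi\Phi_\phi=\gamma(y).
\end{equation}
Expanding $1/\Phi_\phi=1/(1+\varepsilon A\alpha')$, we get $\gamma=-\frac34\varepsilon^3A^2\cL_yA+O(\varepsilon^4)$. Hence
\[
[\gamma]=\tfrac32\varepsilon^3[A(A')^2]+O(\varepsilon^4)>0
\]
for a sufficiently small $\varepsilon$, which we fix.

Put $\varkappa=\sqrt{2\eta}/(2\pi)\le1$ and $G(s,y)=\varkappa^2H(s/\varkappa,y)$. The derivatives of $G$ up to order two are $O(\varepsilon)$ uniformly in $\eta$, as required. The quantity
\[
\phi_k=\frac{s_k}\varkappa-2\pi\sum_{i<k}\omega_i^{(1)}
\]
coincides with $s_k/\varkappa$ modulo $2\pi$. Therefore
\[
\phi_{k+1}=\phi_k-\eta H_\phi(\phi_k,y_k),\qquad y_{k+1}=(1-\eta)y_k-\eta\varkappa^2H_y(\phi_k,y_k)+\sqrt{2\eta}\,\omega_k^{(2)}.
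\]
Let $\psi$ solve \eqref{stein}, and put $\Psi_k=\Phi(\phi_k,y_k)+\psi(y_k)$. By \eqref{phase} and Taylor's formula,
\[
\E_k\Psi_{k+1}-\Psi_k\ge[\gamma]\eta-C\eta^{3/2}(1+y_k^2).
\]
Since $\Psi_k-\phi_k$ is bounded, \eqref{drift} gives $\liminf\phi_N/N\ge[\gamma]\eta/2$. By the strong law of large numbers, $s_N/N-\varkappa\phi_N/N\to0$. This is \eqref{goal} with $\beta=1$, and Theorem~\ref{lowthm} is proved.

\section{Conclusion}

Under PL-condition, independent centered errors in the gradient can move the gradient method away from its starting point at a constant speed. This can happen even when the noise is rotation invariant and the solution set is a hyperplane. A stopping rule therefore remains necessary for random noise if the trajectory is to stay bounded, and without one the distance need not even grow diffusively.

The speed, however, decreases quickly with the step-size. A constant error gives a speed of order $h$. The worst-case speed is of order $h^{3/2}$ for anisotropic noise, $h^2$ up to a logarithm for random signs, and $h^{5/2}$ for noise on the sphere. In the last case we have also obtained a distance estimate for every finite number of iterations.

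These are worst-case statements in a fixed dimension, and the length scale of the test functions depends on $h$ and $\Delta$. We have not determined the optimal dependence of the constants on $n$, nor whether the logarithm for random signs is needed.

\appendix

\section{The proof of Lemma~\ref{key}}\label{appkey}

We use the notation of Section~\ref{secsphere}. All constants depend only on $n$, and $\eta$ is sufficiently small; in particular, $r\le1/10$. Here $x,y$ denote points of $\R^n$, and $\xi,\xi'$ are independent and uniform on the unit sphere. The test functions $g,u,\varphi$ are smooth and compactly supported, and $u$ may be vector-valued. Note that $F$ is $2$-smooth and $|\nabla F-\nabla U|\le\theta$. Put
\[
m=\min\{1+|\nabla F|,\,1/r\},\qquad D(u)=\frac12\,\E\int|u(Tx+r\xi')-u(Tx+r\xi)|^2w(x)\,dx.
\]
The function $m\ge1$ is $2$-Lipschitz. The formula for the variance gives
\begin{equation}\label{var}
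\|Pu\|^2=\|u\|^2+\int\bigl(P|u|^2-|u|^2\bigr)w-D(u).
\end{equation}
For the given function $g$ we write
\[
\alpha=\|g\|,\qquad\beta=\bigl(\|m\nabla g\|^2+D(\nabla g)/\eta\bigr)^{1/2},\qquad B=\|m^2g\|.
\]
The plan is as follows. The gradient term of $\cN$ loses a quantity of order $\eta\beta^2$ at each step. We show that this loss absorbs the integral in \eqref{var} for $u=g$, up to $C\eta(\theta+\eta)^2\alpha^2$.

\paragraph{Step 1. Multiplication by $m$.}
This step is standard; see, for example, the appendix of \cite{Villani}. For a compactly supported Lipschitz function $v$, integration by parts gives
\[
\|v\nabla F\|^2=\int\bigl(v^2\lap F+2v\ip{\nabla v}{\nabla F}\bigr)w\le2n\|v\|^2+\tfrac12\|v\nabla F\|^2+2\|\nabla v\|^2.
\]
Hence $\|mv\|\le C(\|v\|+\|\nabla v\|)$. Applying this to $v=mg$ and to $v=g$, we get
\begin{equation}\label{hardy}
B\le C(\alpha+\beta).
\end{equation}

\paragraph{Step 2. Rough estimates for one step.}
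Fix $y$ and put $p=\nabla F(y)$ and $x=T^{-1}(y-r\xi)$. Then $x-y=\eta\nabla U(x)-r\xi$ and $|\nabla U(x)-p|\le\theta+|x-y|$. Therefore
\begin{equation}\label{xy}
|x-y|\le C(r+\eta|p|),\qquad|x-y-\eta p+r\xi|\le\eta\theta+C\eta(r+\eta|p|).
\end{equation}
We also have $F(x)\ge F(y)+\ip p{x-y}-|x-y|^2$ and $\det\nabla T\ge(1-\eta)^n$. It follows that
\begin{equation}\label{ratio}
\frac{w(x)}{w(y)\det\nabla T(x)}\le\exp\bigl(-\eta|p|^2+r\ip p\xi+E\bigr),\qquad E=C(\eta+\eta\theta|p|+\eta^2|p|^2).
\end{equation}
The even moments of a coordinate of $\xi$ do not exceed those of a normal variable with variance $1/n$. So for every vector $v$
\begin{equation}\label{mgf}
\E e^{\ip v\xi}\le\min\bigl\{e^{|v|^2/(2n)},\,e^{|v|}\bigr\}.
\end{equation}

If $\eta|p|\le4r$, then $|p|\le8n\,m(y)$ and $E\le C\eta(1+\theta m(y))\le1$. By the first bound in \eqref{mgf}, the mean of \eqref{ratio} is at most $e^E\le1+2E$. If $\eta|p|>4r$, then $|p|>8n/r$ and $E\le\eta|p|^2/2$. By the second bound, the mean of \eqref{ratio} is at most $1$. The substitution $y=Tx+r\xi$ now gives
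\begin{equation}\label{rough}
\int(P\varphi-\varphi)w\le C\eta\int(1+\theta m)\varphi w\quad\text{for }\varphi\ge0.
\end{equation}

Next, by the Cauchy--Schwarz inequality, $|Pu|^2\le P(e^{F/2})\,P(|u|^2e^{-F/2})$. We make the same substitution and use $F(y+r(\xi'-\xi))-F(y)\le r\ip p{\xi'-\xi}+4r^2$. This gives
\[
\|Pu\|^2\le\int|u(y)|^2w(y)\,\E\exp\Bigl(-\eta|p|^2+\frac r2\ip p{\xi+\xi'}+E+2r^2\Bigr)dy.
\]
By \eqref{mgf}, the expectation is at most $\exp(-\eta|p|^2/2+E+2r^2)\le\exp(C\eta-\eta|p|^2/4)$. Further, $e^{-s/4}\le1-\min\{s,1\}/5$ for $s\ge0$, and $\eta m^2\le2\eta+2\min\{\eta|p|^2,1\}$. Hence
\[
\|Pu\|^2\le(1+C\eta)\|u\|^2-\tfrac1{10}\eta\|mu\|^2.
\]
On the other hand, \eqref{var} and \eqref{rough} give $\|Pu\|^2\le\|u\|^2+C\eta\|u\|\,\|mu\|-D(u)$. Averaging the two estimates and using Young's inequality, we obtain
\begin{equation}\label{dissip}
\|Pu\|^2\le(1+C\eta)\|u\|^2-\tfrac1{40}\bigl(\eta\|mu\|^2+D(u)\bigr).
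\end{equation}

\paragraph{Step 3. Short increments.}
Let $\Omega_j=\{|\nabla F|\le j/r\}$. The $2r$-neighborhood of $\Omega_j$ lies in $\Omega_{j+1}$. If $y\in\Omega_3$ and $|x-y|\le Cr$, then $|\nabla F(x)|\le Cm(y)$, and the ratios $w(x)/w(y)$ and $m(x)/m(y)$ lie between two positive constants. We use these facts without further mention.

Write $\delta_vu(x)=u(x+v)-u(x)$. We claim that
\begin{equation}\label{incr}
\E\int_{\Omega_2}|\delta_{s\xi}u|^2w\le CD(u)\quad\text{for }0\le s\le r.
\end{equation}
Substitute $y=Tx+r\xi$ in $D(u)$. By \eqref{xy}, $|x-y|\le Cr$ for $y\in\Omega_3$, so
\[
\E\int_{\Omega_3}|\delta_{r(\xi'-\xi)}u|^2w\le CD(u).
\]
The law of $r(\xi'-\xi)$ is rotation invariant, and its length lies in $[r,2r]$ with probability at least $1/2$. Hence there is $\rho\in[r,2r]$ with $\E\int_{\Omega_3}|\delta_{\rho\xi}u|^2w\le CD(u)$. Since $n\ge2$, there are vectors $v_1,v_2$ of length $\rho$ with $|v_1+v_2|=s$. For a uniformly random orthogonal matrix $O$,
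\[
\delta_{O(v_1+v_2)}u(x)=\delta_{Ov_1}u(x)+\delta_{Ov_2}u(x+Ov_1).
\]
Squaring, integrating over $\Omega_2$ and shifting the variable in the second term proves \eqref{incr}.

Now use the identity
\[
r\ip\xi{\nabla g}=\delta_{r\xi}g-\int_0^r\ip\xi{\delta_{s\xi}\nabla g}\,ds.
\]
The mean square of its left-hand side is $2\eta|\nabla g|^2$. So \eqref{incr} gives $\eta\int_{\Omega_2}|\nabla g|^2w\le C(D(g)+\eta D(\nabla g))$. Outside $\Omega_2$ we have $|\nabla g|^2=r^2|m\nabla g|^2$. Thus
\begin{equation}\label{gradD}
\eta\|\nabla g\|^2\le C\bigl(D(g)+\eta^2\beta^2\bigr).
\end{equation}

\paragraph{Step 4. Approximate invariance of the weight.}
Let $\varphi$ be supported in $\Omega_1$. Then $\psi=S\varphi$ is supported in $\Omega_2$, and $P\varphi-\varphi=(\psi\circ T-\psi)+(S\varphi-\varphi)$.

For the first difference, put $T_sx=x-s\eta\nabla U(x)$. Then
\[
\int(\psi\circ T-\psi)w=\eta\int_0^1\!\!\int\ip{\nabla\psi(y)}{b_s(y)}\,dy\,ds,\qquad b_s(y)=-\frac{w(x)\nabla U(x)}{\det\nabla T_s(x)},\quad x=T_s^{-1}y.
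\]
For $y\in\Omega_2$ and $m=m(y)$ we have $|x-y|\le C\eta m$ and $\eta m^2\le1$. Consequently,
\[
|\nabla U(x)-\nabla F(y)|\le\theta+C\eta m,\qquad\Bigl|\frac{w(x)}{w(y)\det\nabla T_s(x)}-1\Bigr|\le C\eta m^2.
\]
Thus $|b_s-\nabla w|\le C(\theta+\eta m^3)w$ on $\Omega_2$. Since $\nabla\psi=S\nabla\varphi$, we get
\[
\int(\psi\circ T-\psi)w\le\eta\int\ip{S\nabla\varphi}{\nabla w}+C\eta\int|\nabla\varphi|(\theta+\eta m^3)w.
\]

For the second difference, the divergence theorem shows that $\frac d{ds}\E\varphi(x+s\xi)$ equals $s/n$ times the mean of $\lap\varphi$ over the ball of radius $s$ centered at $x$. Since $\int_0^r(s/n)\,ds=\eta$, we have $S\varphi-\varphi=\eta\widetilde S\lap\varphi$, where $\widetilde S$ is the convolution with a rotation invariant probability measure on the ball of radius $r$. Hence
\[
\int(S\varphi-\varphi)w=-\eta\int\ip{\widetilde S\nabla\varphi}{\nabla w}.
\]

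The two main terms almost cancel. Let $K$ be $S$ or $\widetilde S$, and let $Z$ be the corresponding random displacement. By the symmetry of $Z$,
\[
\int\ip{K\nabla\varphi}{\nabla w}=\int\ip{\nabla\varphi}{\nabla w}-\frac12\,\E\int\ip{\delta_Z\nabla\varphi}{\delta_Z\nabla w}.
\]
The last integrand vanishes outside $\Omega_2$. On $\Omega_2$ we have $|\delta_Z\nabla w|\le Crm^2w$, because $|\nabla^2w|\le(|\nabla F|^2+2)w$. Altogether,
\begin{equation}\label{fine}
\int(P\varphi-\varphi)w\le C\eta\Bigl(\int|\nabla\varphi|(\theta+\eta m^3)w+r\sup_{0\le s\le r}\E\int_{\Omega_2}|\delta_{s\xi}\nabla\varphi|\,m^2w\Bigr).
\end{equation}

\paragraph{Step 5. Application to $g^2$.}
Let $\chi=\chi_0(r|\nabla F|)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. We have $|\nabla\chi|\le Cr$, and $rm\ge1/2$ wherever $\chi\ne1$. Therefore
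\begin{equation}\label{cut}
(1-\chi)+|\nabla\chi|/r\le C(rm)^j,\qquad j=0,\dots,4.
\end{equation}
By \eqref{rough} and \eqref{cut}, the function $(1-\chi)g^2$ contributes at most $C\eta(r^4+\theta r^3)B^2$ to $\int(P(g^2)-g^2)w$.

To $\varphi=\chi g^2$ we apply \eqref{fine}. Put $g_1=\chi g$, so that $\nabla\varphi=2g_1\nabla g+g^2\nabla\chi$. By the Cauchy--Schwarz inequality and \eqref{cut},
\[
\int|\nabla\varphi|(\theta+\eta m^3)w\le2\theta\alpha\beta+2\eta B\beta+C(\theta r^3+\eta r^2)B^2.
\]
For the second integral in \eqref{fine}, write
\[
\delta_{s\xi}\nabla\varphi=2g_1\,\delta_{s\xi}\nabla g+2(\delta_{s\xi}g_1)\,\nabla g(\cdot+s\xi)+\delta_{s\xi}(g^2\nabla\chi).
\]
By \eqref{incr}, the first summand contributes at most $CB\sqrt{D(\nabla g)}\le CrB\beta$. Since $|\delta_{s\xi}g_1(x)|\le\int_0^r|\nabla g_1(x+s'\xi)|\,ds'$, the second contributes at most $Cr\|m\nabla g_1\|\,\|m\nabla g\|\le Cr(\beta+B)\beta$. The third contributes at most $C\int g^2|\nabla\chi|m^2w\le Cr^3B^2$.

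We collect these bounds and use $r^2=2n\eta$ and \eqref{hardy}:
\begin{equation}\label{almost}
\begin{aligned}
\int\bigl(P(g^2)-g^2\bigr)w&\le C\eta\bigl(\theta\alpha\beta+\eta B\beta+\eta\beta^2+\eta(\theta+\eta)B^2\bigr)\\
&\le C\eta\bigl((\theta+\eta)\alpha\beta+\eta\beta^2+(\theta+\eta)^2\alpha^2\bigr).
\end{aligned}
\end{equation}

\paragraph{Step 6. End of the proof.}
By the chain rule, $\nabla Pg=(I-\eta\nabla^2U)P\nabla g$. Using \eqref{dissip} with $u=\nabla g$ and then \eqref{gradD}, we obtain for small $\eta$
\[
\|\nabla Pg\|^2\le(1+C\eta)\|\nabla g\|^2-\tfrac1{40}\eta\beta^2\le\|\nabla g\|^2+C_1D(g)-\tfrac1{80}\eta\beta^2,
\]
with a constant $C_1\ge2$. Put $c_0=1/C_1$. Multiply the last inequality by $c_0$ and add \eqref{var} for $u=g$. The terms $D(g)$ cancel, and \eqref{almost} gives
\[
\cN(Pg)-\cN(g)\le C\eta\bigl((\theta+\eta)\alpha\beta+\eta\beta^2+(\theta+\eta)^2\alpha^2\bigr)-\tfrac1{80}c_0\eta\beta^2.
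\]
For small $\eta$, Young's inequality bounds the right-hand side by $C\eta(\theta+\eta)^2\alpha^2$. Since $\alpha^2\le\cN(g)$, the lemma follows. \qed

\section{The proof of Theorem~\ref{scalar}}\label{appscalar}

We work with \eqref{chain}, where $\omega_k$ is bounded and centered and has the identity covariance matrix. The constants $c,C$ depend only on its law. Let $Q_\tau$ be the transition kernel of the diffusion $dX=-\nabla U(X)\,dt+\sqrt2\,dW$, and let $W_2$ be the quadratic Wasserstein distance. We use two published results.

The first is Zaitsev's strong approximation theorem \cite{Zaitsev}. For every $M$, the vectors $\omega_i$ can be coupled with independent standard normal vectors $\zeta_i$ so that
\begin{equation}\label{kmt}
\E\exp\Bigl(c\max_{k\le M}\Bigl|\sum_{i<k}(\omega_i-\zeta_i)\Bigr|\Bigr)\le(M+1)^C.
\end{equation}
The second is the evolution variational inequality for the free energy $\mathcal F(\nu)=\int U\,d\nu+\int\nu\ln\nu$; see \cite[Chapter 11]{AGS}, and \cite{DS} for the integrated form. Since $U+|\cdot|^2/2$ is convex, for all probability measures $\rho,\nu$ with finite second moments and $\mathcal F(\nu)<\infty$, and all $\tau>0$,
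\begin{equation}\label{evi}
e^{-\tau}W_2^2(\rho Q_\tau,\nu)\le W_2^2(\rho,\nu)+2(1-e^{-\tau})\bigl(\mathcal F(\nu)-\mathcal F(\rho Q_\tau)\bigr).
\end{equation}
In particular, $\mathcal F(\rho Q_\tau)<\infty$.

Put $M=\lceil1/\eta\rceil$ and $\tau=M\eta\in[1,2]$. Start the method and the diffusion at the same point $z$, and couple them by \eqref{kmt}, with $W_{k\eta}=\sqrt\eta\sum_{i<k}\zeta_i$. Then
\[
|X_{k\eta}-z_k|\le\eta\sum_{i<k}|X_{i\eta}-z_i|+\int_0^\tau|X_t-X_{\eta\lfloor t/\eta\rfloor}|\,dt+\sqrt{2\eta}\max_{l\le M}\Bigl|\sum_{i<l}(\omega_i-\zeta_i)\Bigr|
\]
for $k\le M$. For $t\le2$ we have $\E|X_t-X_{\eta\lfloor t/\eta\rfloor}|^2\le C\eta(1+|\nabla U(z)|^2)$. So Gronwall's inequality gives
\begin{equation}\label{block}
\E|X_\tau-z_M|^2\le C\epsilon^2(1+|\nabla U(z)|^2),\qquad\epsilon=\sqrt\eta\,\ln\frac2\eta.
\end{equation}

Now return to the trajectory started at $0$. Again by Gronwall's inequality,
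\begin{equation}\label{short}
\E|z_l-z_k|^2+\E|\nabla U(z_l)|^2\le C\bigl(1+\E|\nabla U(z_k)|^2\bigr)\quad\text{for }0\le l-k\le M.
\end{equation}
Estimate \eqref{gradsum} reads $\sum_{k<N}\E|\nabla U(z_k)|^2\le2U(0)/\eta+2N/\sigma^2$. Averaging \eqref{short} with $l=jM$ over the preceding $M$ indices $k$, we conclude that $\sum_{j\le J}\E|\nabla U(z_{jM})|^2\le CJ+O(1)$. Here and below $O(\cdot)$ refers to $J\to\infty$, with $U$ and $\eta$ fixed.

Let $\rho_j$ be the law of $z_{jM}$, and let $\nu_j=\rho_jQ_\tau$. By \eqref{block},
\[
\sum_{j\le J}W_2^2(\rho_{j+1},\nu_j)\le C\epsilon^2J+O(1).
\]
The second moment of $\nu_J$ grows at most polynomially in $J$. Since $U\ge0$ and the normal law maximizes entropy for a given second moment, $\mathcal F(\nu_J)\ge-O(\ln J)$. Apply \eqref{evi} with $\rho=\rho_{j+1}$ and $\nu=\nu_j$, and sum over $j<J$. The free energy telescopes, and we get
\[
\sum_{j<J}W_2^2(\nu_{j+1},\nu_j)\le C\epsilon^2J+O(\ln J).
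\]
By the triangle and Cauchy--Schwarz inequalities, $\E|z_{(J+1)M}|\le C\epsilon J+o(J)$. By \eqref{short}, up to $M$ further steps add only $O(\sqrt J)$. Hence $\limsup\E|z_N|/N\le C\epsilon\eta$. Multiplying by $\ell$ from \eqref{scale} proves the theorem. \qed

\section{The proof of Lemma~\ref{poisson}}\label{apppoisson}

The product of the uniform measure on $\R/2\pi\mathbb Z$ and the standard normal measure satisfies the Poincar\'e inequality with the constant $1$. Since $|G|\le1/4$, the weight $w$ satisfies it with a constant at most $e^{1/2}<2$. The Lax--Milgram theorem gives a weak solution $u\in H^1(w)$ of $\cL u=\varphi$ with $\int uw=0$. For this solution $\|u\|^2\le2\|\nabla u\|^2\le2\|u\|\,\|\varphi\|$. By elliptic regularity, $u$ is smooth.

It remains to bound its growth. Choose an integer $p\ge1$ with $|\varphi|\le C(1+y^{2p})$. Then choose $Y>2$ such that $\cL y^{2p}\le-y^{2p}$ for $|y|\ge Y$. Finally, choose $K$ such that $|\varphi|\le Ky^{2p}$ for $|y|\ge Y$ and $|u|<Ky^{2p}$ for $|y|=Y$. Each of the functions $v=\pm u-Ky^{2p}$ satisfies $\cL v\ge0$ for $|y|\ge Y$. The function $v_+=\max\{v,0\}\mathbf 1_{\{|y|>Y\}}$ belongs to $H^1(w)$, and
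\[
\|\nabla v_+\|^2=-\int v_+(\cL v)\,w\le0.
\]
Hence $v_+=0$, that is, $|u|\le Ky^{2p}$ for $|y|\ge Y$. After rescaling a ball of radius $(1+|y|)^{-1}$ centered at $(s,y)$ to the unit ball, the coefficients of the equation and their derivatives are bounded uniformly in the center. The interior Schauder estimates \cite[Chapter 6]{GT} then show that all derivatives of $u$ grow at most polynomially. \qed

\end{document}
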